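# Recovery guarantees without logarithmic loss for compressed sensing with unknown symmetric noise

Claude

*Autonomous unpublished manuscript*

**Abstract.** Quadratically constrained basis pursuit tolerates an underestimated noise level when the measurements are random samples of a bounded orthonormal system, but the known estimates multiply the noise by a polylogarithmic factor. We remove this factor for Gaussian noise and for bounded noise with random signs. The estimate is uniform over all signals, covers equality-constrained basis pursuit, and allows an additional arbitrary error. For positive thresholds, even ones polynomially smaller than the noise level, it holds beyond the square-root sparsity regime and with overwhelming probability. The Walsh system shows that a logarithmic loss is unavoidable for worst-case noise.

## I. Introduction

The basic problem of *Compressed Sensing* (CS) is to approximate a compressible vector $\mathbf x\in\mathbb C^N$ from $m\ll N$ measurements
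$$\mathbf y=\mathbf A\mathbf x+\mathbf n,\tag{1}$$
where $\mathbf A\in\mathbb C^{m\times N}$ is known and the error $\mathbf n$ is not. We study *Quadratically Constrained Basis Pursuit* (QCBP),
$$\hat{\mathbf x}(\eta)\in\arg\min\{\|\mathbf z\|_1:\ \|\mathbf A\mathbf z-\mathbf y\|_2\le\eta\},\tag{2}$$
whose case $\eta=0$ is *Basis Pursuit* (BP). Let $\sigma_s(\mathbf x)_1$ be the $\ell^1$-distance from $\mathbf x$ to the $s$-sparse vectors. If $\|\mathbf n\|_2\le\eta$, the restricted isometry property gives [12]
$$\|\hat{\mathbf x}(\eta)-\mathbf x\|_2\lesssim \frac{\sigma_s(\mathbf x)_1}{\sqrt s}+\eta .\tag{3}$$

In practice $\eta$ may be much smaller than $\|\mathbf n\|_2$. For random sampling from a *Bounded Orthonormal System* (BOS) with small distortion, Brugiapaglia, Adcock and Archibald [6] obtained
$$\|\hat{\mathbf x}(\eta)-\mathbf x\|_2\lesssim \frac{\sigma_s(\mathbf x)_1}{\sqrt s}+\eta+\mathcal L^{1/2}(\|\mathbf n\|_2-\eta)_+ ,\tag{4}$$
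where $m\approx s\mathcal L$ and $\mathcal L$ is polylogarithmic. They left three problems open: the factor $\mathcal L^{1/2}$, the restriction $s\lesssim\sqrt N$, and a failure probability that grows linearly with $s$.

Brugiapaglia and Adcock [5] removed the last two limitations for unitary matrices subsampled without repetition, but the factor $\mathcal L^{1/2}$ remains. The restricted isometry bounds of [7], [13] reduce it to about $\ln(s)\ln^{1/2}(N)$.

Better estimates are known for matrices with independent entries, by way of the quotient property [9], [11], [15], [22]. BP with noisy data has also been analyzed closely for Gaussian matrices [8], [16], [21], and its behavior can change for other designs [2]. Other decoders, such as the square-root LASSO, need no noise estimate [1], [18]. Our concern is (2) itself.

We prove that the factor $\mathcal L^{1/2}$ disappears for symmetric random noise. Suppose, for instance, that $\mathbf n$ has independent $\mathcal N(0,\zeta^2/m)$ entries, so that $\|\mathbf n\|_2\approx\zeta$. Let $m\gtrsim s\ln^2(m)\ln(N)$, and assume (6) below, which restricts the range of $N$ and weakens the distortion hypothesis. Then, simultaneously for all $\mathbf x$,
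$$\|\hat{\mathbf x}(\eta)-\mathbf x\|_2\lesssim \frac{\sigma_s(\mathbf x)_1}{\sqrt s}+\eta+\zeta .\tag{5}$$
Thus underestimating the noise costs only a constant factor in comparison with (3).

If $m\ll\sqrt N$, then (5) holds for all $\eta\ge0$. If $\eta\ge m^{-\gamma}\zeta$, for a fixed $\gamma>0$, it holds for $m$ up to any fixed power $N^{1-c}$, and fails with probability below any fixed power of $1/N$. Theorem 11 treats the sum of such noise and an arbitrary error, and contains both (4) and (5). Some assumption on the noise is necessary for (5), since the Walsh system amplifies worst-case noise by at least $c\sqrt{\ln(m)\ln(N)}$ (Proposition 13).

The proof of (5) does not go through an improved quotient property. We show that nearly $\ell^1$-minimal representations of symmetric noise are spread over many coordinates, and that such vectors satisfy a null space estimate without the usual extra logarithms.

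## II. Tools from compressed sensing and probability

We write $[k]=\{1,\dots,k\}$. The vector $\mathbf h_T$ is the restriction of $\mathbf h$ to $T$, and $\|\cdot\|_F$ is the Euclidean norm of a matrix or tensor. We identify $\mathbb C^m$ with $\mathbb R^{2m}$ and set $\langle\mathbf u,\mathbf v\rangle=\operatorname{Re}\mathbf v^*\mathbf u$.

### A. Bounded orthonormal systems

**Definition 1 (Random sampling from a BOS).** Functions $\phi_1,\dots,\phi_N$ on a probability space $(\mathcal D,\nu)$ form a BOS with constant $K$ if they are orthonormal and $|\phi_j|\le K$. The sampling matrix is $A_{kj}=m^{-1/2}\phi_j(\tau_k)$, where $\tau_1,\dots,\tau_m$ are independent with law $\nu$.

Put $f_{\mathbf h}=\sum_jh_j\phi_j$, $Pf=\int f\,d\nu$ and $P_mf=\frac1m\sum_kf(\tau_k)$, and let $\|f\|$ be the $L^2(\nu)$-norm. Then $\|f_{\mathbf h}\|=\|\mathbf h\|_2$ and $P_m|f_{\mathbf h}|^2=\|\mathbf A\mathbf h\|_2^2$.

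Let $\chi=\frac1N\sum_j|\phi_j|^2$. Fix $\alpha\in(0,1]$, $\kappa>0$ and $a\ge1$, and put $\gamma=\alpha/100$. Our standing assumptions are $m\ge2$ and
$$m^{1+\alpha}\le N\le\exp(m^\gamma),\qquad \nu(\chi<\kappa)\le m^{-\alpha}.\tag{6}$$
From now on,
$$\mathcal L=\ln^2(m)\ln(N),\qquad\Lambda=\ln(4N),\qquad R=\sqrt{m/\Lambda},\qquad\delta=m^{-2\gamma}.$$

All constants, including those hidden in $\lesssim$, depend only on $K,\kappa,\alpha,a$. We assume that $m$ exceeds such a constant, as the hypothesis of Theorem 11 permits. An event is *very likely* if it fails with probability $\lesssim N^{-a-1}$. By (6), a failure probability of $me^{-\sqrt m}$ is small enough.

**Lemma 2 (Coherence and singular values).** *Let $\mathbf a_j$ be the columns of $\mathbf A$ and $\mu=\max_{j\ne j'}|\mathbf a_j^*\mathbf a_{j'}|$. Let $r$ be the number of eigenvalues of $\mathbf G=\frac mN\mathbf A\mathbf A^*$ below $\kappa/2$. Then*
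$$\mathbb Er\le m\,\nu(\chi<\kappa)+\frac{4m^2}{\kappa^2N},\tag{7}$$
*and it is very likely that*
$$\mu\lesssim\sqrt{\Lambda/m},\qquad r\lesssim m^{1-\alpha/4}.\tag{8}$$

*Proof.* The bound on $\mu$ follows from Hoeffding's inequality and a union bound.

The diagonal entries of $\mathbf G$ are $\chi(\tau_k)$. By orthonormality, the off-diagonal part $\mathbf G'$ satisfies $\mathbb E\|\mathbf G'\|_F^2\le m^2/N$. At most $4\|\mathbf G'\|_F^2/\kappa^2$ eigenvalues of $\mathbf G'$ lie below $-\kappa/2$, so the min-max principle gives (7). In particular, $\mathbb Er\lesssim m^{1-\alpha}$.

By interlacing, changing one $\tau_k$ changes $r$ by at most one. McDiarmid's inequality gives $\mathbb P(r>\mathbb Er+m^{3/4})\le e^{-2\sqrt m}$. ∎

### B. Symmetric noise

**Definition 3 (Standard symmetric noise).** A random vector $\mathbf e\in\mathbb C^m$ is a *standard symmetric noise* if, conditionally on the sampling points, it has one of the following forms.

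* **(G)** $\mathbf e=m^{-1/2}\Theta(\mathbf g)$, where $\mathbf g$ is a standard Gaussian vector of any finite dimension and $\Theta$ is odd and $1$-Lipschitz.
* **(R)** $e_k=m^{-1/2}\epsilon_kc_k$, where the $\epsilon_k$ are independent uniform signs and the $c_k$ are fixed numbers with $|c_k|\le1$.

Type (G) includes every centered Gaussian vector with covariance at most $\mathbf I/m$. By conditioning, results for type (R) extend to independent symmetric entries bounded by $m^{-1/2}$.

In both cases $\mathbf e$ and $-\mathbf e$ have the same law, and $\mathbb E\|\mathbf e\|_2^2\le2$. For type (G), the latter follows from the Poincaré inequality. For every convex $\lambda$-Lipschitz function $F$,
$$\mathbb P\big(|F(\mathbf e)-\mathbb EF(\mathbf e)|>u\big)\le2\exp(-cmu^2/\lambda^2)\tag{9}$$
with a universal $c>0$ [20, Theorems 5.2.2 and 5.2.16]. These statements hold conditionally on the sampling points. In particular, $\|\mathbf e\|_2\le2$ is very likely.

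### C. Maurey's empirical method

Let $\Psi=\{\pm\phi_j,\pm\mathrm i\phi_j:j\in[N]\}$. Let $\mathcal F(\rho,M)$ be the set of functions $\frac{2\rho}M(\psi_1+\dots+\psi_M)$ with $\psi_l\in\Psi$. It has at most $e^{M\Lambda}$ elements. We use the following form of Maurey's argument [19].

**Lemma 4 (Sparse approximation).** *If $\|\mathbf u\|_1\le\rho$, then some $F\in\mathcal F(\rho,M)$ satisfies*
$$P\exp\Big(\frac{M|f_{\mathbf u}-F|^2}{32K^2\rho^2}\Big)\le5.$$

*Proof.* Write $f_{\mathbf u}=2\rho\sum_\psi p_\psi\psi$ with a probability vector $p$, and draw the $\psi_l$ independently from $p$. At each point of $\mathcal D$, Hoeffding's inequality for the real and imaginary parts shows that the exponent exceeds $t$ with probability at most $4e^{-2t}$. Hence the exponential has expectation at most $5$. Now apply Fubini's theorem. ∎

## III. Robustness analysis

### A. The dual program

The feasible set of the dual of (2) is $\mathcal P=\{\mathbf v\in\mathbb C^m:\|\mathbf A^*\mathbf v\|_\infty\le1\}$. It contains vectors of norm $\sqrt m/K$ and may be unbounded. We show that symmetric noise essentially involves only its part of radius $O(R)$.

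The proof uses continuous-time Riesz products. Tracking moments of randomly tilted weights is familiar from stochastic localization [10].

**Lemma 5 (Lipschitz maps into the dual set).** *Fix $\mathbf A$ satisfying (8). If $V:\mathbb R^d\to\mathcal P$ is odd and $\ell$-Lipschitz with $\ell=m^{6\gamma}$, then $\mathbb E\|V(\mathbf g)\|_2^2\lesssim R^2$.*

*Proof.* Let $\mathbf b_1,\dots,\mathbf b_{2N}$ list the vectors $\mathbf a_j$ and $\mathrm i\mathbf a_j$. They have norm at most $K$, and $|\langle\mathbf b_j,\mathbf b_k\rangle|\le\mu$ for $j\neq k$.

Let $\mathbf B$ be a standard Brownian motion in $\mathbb R^d$. Since $\mathbb EV(\mathbf g)=0$, Itô's formula for the heat extension of $V$ gives
$$\mathbf v_t:=\mathbb E[V(\mathbf B_1)\mid\mathbf B_t]=\int_0^t\mathbf S_u\,d\mathbf B_u,\qquad\|\mathbf S_u\|_{2\to2}\le\ell .$$
By convexity, $\mathbf v_t\in\mathcal P$. Hence the martingales $X_j(t)=\langle\mathbf b_j,\mathbf v_t\rangle$ stay in $[-1,1]$.

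Put $\beta=\frac12\ln(N/m)$, so that $\beta\asymp\Lambda$. With $[X_j]$ denoting quadratic variation, define
$$W_j=\exp\big(\beta X_j-\tfrac12\beta^2[X_j]\big),\qquad \mathbf M_p=\frac1{2N}\sum_jW_j\mathbf b_j^{\otimes p}.$$
Each $W_j$ is a positive martingale with mean one, is bounded by $\sqrt{N/m}$, and satisfies $dW_j=\beta W_j\,dX_j$.

Separating off-diagonal and diagonal terms gives
$$\|\mathbf M_{p+1}\|_F^2\le\mu^{p+1}M_0^2+K^{2p+2}(mN)^{-1/2}M_0 .$$
The differential $d\mathbf M_p$ is the contraction of $\beta\mathbf M_{p+1}$ with $\mathbf S\,d\mathbf B$. By the Itô isometry, for $t\le1$,
$$\mathbb E\|\mathbf M_p(t)-\mathbf M_p(0)\|_F^2\le\beta^2\ell^2\Big(\mu^{p+1}\,\mathbb EM_0(1)^2+\frac{K^{2p+2}}{\sqrt{mN}}\Big).$$
For $p=0$ this yields $\mathbb EM_0(1)^2\le2$, since $\beta^2\ell^2(\mu+K^2/m)\to0$. For $p=2$ it then yields
$$\mathbb E\|\mathbf M_2(t)-\mathbf M_2(0)\|_F\lesssim\Lambda^{7/4}\ell\,m^{-1/2-\alpha/4}.\tag{10}$$

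Next, $1\ge\mathbb E[W_j(1)X_j(1)]=\beta\,\mathbb E\int_0^1W_j\,d[X_j]$. Averaging over $j$, we obtain
$$\frac1\beta\ge\mathbb E\int_0^1\operatorname{tr}\big(\mathbf M_2(t)\mathbf S_t\mathbf S_t^{\mathsf T}\big)\,dt .$$
The quadratic form of $\mathbf M_2(0)$ is $\mathbf v^*\mathbf G\mathbf v/(2m)$. Therefore
$$\operatorname{tr}\big(\mathbf M_2(0)\mathbf S_t\mathbf S_t^{\mathsf T}\big)\ge\frac\kappa{4m}\big(\|\mathbf S_t\|_F^2-2r\ell^2\big).$$
Also $\|\mathbf S_t\mathbf S_t^{\mathsf T}\|_F\le\sqrt{2m}\,\ell^2$ and $\mathbb E\int_0^1\|\mathbf S_t\|_F^2\,dt=\mathbb E\|V(\mathbf g)\|_2^2$. Together with (8) and (10), these give
$$\frac{\mathbb E\|V(\mathbf g)\|_2^2}m\lesssim\frac1\beta+\Lambda^{7/4}\ell^3m^{-\alpha/4}\lesssim\frac1\Lambda+m^{-5\gamma}\lesssim\frac1\Lambda .\qquad∎$$

Let $\lambda=C_0R$, where the constant $C_0$ is fixed in the next proof. Define the truncated dual value
$$\Gamma_\eta(\mathbf y)=\max\{\langle\mathbf v,\mathbf y\rangle-\eta\|\mathbf v\|_2:\ \mathbf v\in\mathcal P,\ \|\mathbf v\|_2\le\lambda\}.$$
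For $\eta=0$ this is the optimal value of a square-root LASSO, whose relation to BP is studied in [18].

The function $\Gamma$ is even, convex and $\lambda$-Lipschitz in $\mathbf y$. It is nonincreasing and $\lambda$-Lipschitz in $\eta$. Moreover, $0\le\Gamma_\eta(\mathbf y)\le\lambda(\|\mathbf y\|_2-\eta)_+$, and
$$\|\mathbf A\mathbf z-\mathbf y\|_2\le\eta\quad\Longrightarrow\quad\Gamma_\eta(\mathbf y)\le\|\mathbf z\|_1 .\tag{11}$$

**Proposition 6 (Fitting the noise).** *For a suitable $C_0$, the following is very likely. For every $\eta\ge0$ there is a vector $\mathbf z$ with*
$$\|\mathbf A\mathbf z-\mathbf e\|_2\le\eta+m^{-\gamma},\qquad\|\mathbf z\|_1\le\Gamma_\eta(\mathbf e).$$

*Proof.* Condition on sampling points satisfying (8). Fix $\eta$ in the grid $\mathcal E=\delta\mathbb Z\cap[0,3]$. Let $\mathbf v(\mathbf y)$ maximize
$$\langle\mathbf v,\mathbf y\rangle-\eta\|\mathbf v\|_2-\frac{\delta}{2R}\|\mathbf v\|_2^2$$
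over $\mathcal P$. This map is odd, and it is $(R/\delta)$-Lipschitz by strong concavity.

In case (G), put $\tilde{\mathbf e}=\mathbf e$. In case (R), realize $\epsilon_k=\operatorname{sign}g_k$, and obtain $\tilde{\mathbf e}$ by replacing $\epsilon_k$ with $g_k/\delta^2$ clipped to $[-1,1]$. Except with probability $e^{-m\delta^2/3}$, this changes at most $2m\delta^2$ entries, and then $\|\mathbf e-\tilde{\mathbf e}\|_2\le2\delta$.

In both cases, $\mathbf v(\tilde{\mathbf e})$ is an odd function of $\mathbf g$ with Lipschitz constant at most $R/(\delta^3\sqrt m)\le m^{6\gamma}$. Lemma 5 and Gaussian concentration give
$$\|\mathbf v(\mathbf e)\|_2\le\|\mathbf v(\tilde{\mathbf e})\|_2+2R\le C_0R,$$
except with probability $e^{-\sqrt m}$. It is very likely that this holds for all $\eta\in\mathcal E$ and that $\|\mathbf e\|_2\le2$.

Slater's condition holds at the origin. The optimality conditions for $\mathbf v=\mathbf v(\mathbf e)$ therefore provide $\mathbf z$ and $\mathbf u$ with $\|\mathbf u\|_2\le1$ and
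$$\mathbf e=\mathbf A\mathbf z+\eta\mathbf u+\tfrac\delta R\mathbf v,\qquad\langle\mathbf v,\mathbf A\mathbf z\rangle=\|\mathbf z\|_1,\qquad\langle\mathbf v,\mathbf u\rangle=\|\mathbf v\|_2 .$$
Thus $\|\mathbf A\mathbf z-\mathbf e\|_2\le\eta+C_0\delta$ and $\|\mathbf z\|_1\le\langle\mathbf v,\mathbf e\rangle-\eta\|\mathbf v\|_2\le\Gamma_\eta(\mathbf e)$.

For general $\eta\le2$, round up to the grid and use $(C_0+1)\delta\le m^{-\gamma}$. For $\eta>2$, take $\mathbf z=0$. ∎

### B. Delocalization of near-minimizers

The *excess* of a vector $\mathbf h$ is
$$\Delta(\mathbf h)=\|\mathbf h\|_1-\Gamma_{\|\mathbf A\mathbf h-\mathbf e\|_2}(\mathbf e).$$
It is nonnegative by (11). A vector with small excess cannot have much mass on a set that is cheap to describe.

**Lemma 7 (Mass on small families of sets).** *Let $t\ge m\delta^2$. Let $\mathcal T$ be a fixed family of at most $e^t$ subsets of $[N]$, each of size at most $t$. Outside an event of probability $e^{-t}$, if $\|\mathbf e\|_2\le2$, then*
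$$\|\mathbf h_T\|_1\lesssim\Delta(\mathbf h)+R\sqrt{t/m}\qquad\text{for all }\mathbf h\in\mathbb C^N,\ T\in\mathcal T .$$

*Proof.* Condition on the sampling points. For fixed $\mathbf u$ and $\eta$, symmetry and convexity give
$$\mathbb E\Gamma_\eta(\mathbf e-\mathbf A\mathbf u)=\tfrac12\,\mathbb E\big[\Gamma_\eta(\mathbf e-\mathbf A\mathbf u)+\Gamma_\eta(\mathbf e+\mathbf A\mathbf u)\big]\ge\mathbb E\Gamma_\eta(\mathbf e).$$
By (9), for any $\rho>0$ the inequality
$$\Gamma_\eta(\mathbf e-\mathbf A\mathbf u)\ge\Gamma_\eta(\mathbf e)-\rho/4\tag{12}$$
fails with probability at most $4\exp(-cm\rho^2/(64\lambda^2))$.

Let $\rho_l=2^lC_1\lambda\sqrt{t/m}$ for $l\ge0$. The $\ell^1$-sphere of radius $\rho_l$ in $\mathbb C^T$ has a $(\rho_l/4)$-net in the $\ell^1$-norm with at most $9^{2t}$ points. For large $C_1$,
$$\sum_{l\ge0}4|\mathcal E|\,e^t\,9^{2t}\exp(-cC_1^24^lt/64)\le e^{-t}.$$
So we may assume (12), with $\rho=\rho_l$, for all $l$, all $T$, all the corresponding net points and all $\eta\in\mathcal E$.

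Take $\mathbf h$ and $T$, and put $\eta=\|\mathbf A\mathbf h-\mathbf e\|_2$. The claim is immediate if $\|\mathbf h_T\|_1<\rho_0$. It is also immediate if $\eta>2$, since then $\Delta(\mathbf h)=\|\mathbf h\|_1$.

Otherwise choose $\rho=\rho_l$ with $\rho\le\|\mathbf h_T\|_1<2\rho$. Choose a net point $\mathbf u$ within $\rho/4$ of $\rho\mathbf h_T/\|\mathbf h_T\|_1$, and $\eta'\in\mathcal E\cap[\eta,\eta+\delta]$. By (11) and (12),
$$\|\mathbf h\|_1-\tfrac34\rho\ge\|\mathbf h-\mathbf u\|_1\ge\Gamma_{\eta'}(\mathbf e-\mathbf A\mathbf u)\ge\Gamma_\eta(\mathbf e)-\lambda\delta-\tfrac14\rho .$$
Hence $\rho\le2\Delta(\mathbf h)+2\lambda\delta$. Since $\delta\le\sqrt{t/m}$, the claim follows. ∎

### C. A null space estimate for near-minimizers

The usual null space estimate bounds $\|\mathbf h\|_2$ by a multiple of $\|\mathbf A\mathbf h\|_2+\sqrt{\mathcal L/m}\,\|\mathbf h\|_1$. We replace the $\ell^1$-norm by the excess.

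**Proposition 8 (Null space estimate with excess).** *It is very likely that*
$$\|\mathbf h\|_2\lesssim1+\|\mathbf A\mathbf h\|_2+\sqrt{\mathcal L/m}\;\Delta(\mathbf h)\qquad\text{for all }\mathbf h\in\mathbb C^N .$$

As in [4], [7], [13], we approximate $f_{\mathbf h}$ separately at each dyadic height. Lemma 7 lets us use smaller approximating families. Put
$$Q=\lceil\log_2(KR)\rceil,\qquad I=\lfloor\log_2Q\rfloor,\qquad\theta_i=2^{-5i/4}+2^{-(I+i)/2}\quad(0\le i\le I).$$
Then $2^I\lesssim\ln m\le\Lambda$, $\theta_i\ge2^{-I}$, and $\sum_i4^i\theta_i^2\lesssim1$.

For $q\in[Q]$ and $i=\lfloor\log_2q\rfloor$, let
$$\mathcal F_q=\mathcal F\big(\theta_iR,\ \lceil96K^2\theta_i^2R^2q4^{-q}\rceil\big).$$
These families satisfy
$$\sum_{q\le Q}4^q\ln|\mathcal F_q|\lesssim m\sum_i4^i\theta_i^2+4^Q\Lambda\lesssim m .\tag{13}$$

We also need $H_i=2^{2^i}$ and $\mathcal F_i'=\mathcal F(R,\lceil8^{-i}R^2\rceil)$. For $F\in\mathcal F_i'$, order the indices $j$ by decreasing modulus of $P(F1_{\{|F|>H_i/2\}}\bar\phi_j)$. Let $T_{i,l}(F)$ consist of the first $\lceil2^{-l}m\rceil$ indices.

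We call $\mathbf h$ *delocalized* if $\|\mathbf h\|_1\le R$ and, for all $0\le i\le I$,
$$\|\mathbf h_T\|_1\le\theta_iR\qquad\text{whenever }|T|=\lceil\theta_i^2R^2\rceil,\tag{14}$$
$$\|\mathbf h_{T_{i,l}(F)}\|_1\le(2^{-l/2}+2^{-I})R\qquad\text{for }F\in\mathcal F_i',\ 0\le l\le3i.\tag{15}$$
None of these definitions involves the sampling points or the noise.

**Lemma 9 (Approximation of delocalized vectors).** *If $\mathbf h$ is delocalized, then there are $F_q\in\mathcal F_q$ with*
$$\sum_{q\le Q}4^q\,\nu\big(|f_{\mathbf h}-F_q|>2^{q+1}\big)\lesssim1 .$$

*Proof.* Write $\mathbf h=\mathbf u_i+\mathbf w_i$, where $\mathbf u_i$ keeps the $\lceil\theta_i^2R^2\rceil$ largest entries. By (14),
$$\|\mathbf u_i\|_1\le\theta_iR,\qquad\|\mathbf w_i\|_\infty\le(\theta_iR)^{-1}.$$
For $i=\lfloor\log_2q\rfloor$, Lemma 4 gives $F_q\in\mathcal F_q$ with $\nu(|f_{\mathbf u_i}-F_q|>2^q)\le5e^{-3q}$. These bounds are summable against $4^q$. Summing a geometric series over $q\ge2^i$, we see that it remains to prove
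$$\sum_{i\le I}\big\|f_{\mathbf w_i}1_{\{|f_{\mathbf w_i}|>H_i\}}\big\|^2\lesssim1 .\tag{16}$$

Fix $i$, and write $\mathbf w=\mathbf w_i$ and $H=H_i$. Lemma 4 gives $F\in\mathcal F_i'$ with $P|f_{\mathbf w}-F|^4\lesssim64^i$. Put
$$g=F1_{\{|F|>H/2\}},\qquad d=(f_{\mathbf w}-F)1_{\{|f_{\mathbf w}-F|>H/4\}}.$$
Then $\|d\|^2\lesssim64^iH^{-2}$, which is summable in $i$. Pointwise,
$$|f_{\mathbf w}|1_{\{|f_{\mathbf w}|>H\}}\le2|g|+2|d|,\qquad|f_{\mathbf w}-F||g|\le\tfrac12|g|^2+|d||g| .$$
Since $\|g\|^2=P(F\bar g)$, the second inequality implies
$$\tfrac12\|g\|^2\le|P(f_{\mathbf w}\bar g)|+\|d\|\|g\| .$$
It therefore suffices to show $|P(f_{\mathbf w}\bar g)|\le\varrho_i\|g\|$ with $\sum_i\varrho_i^2\lesssim1$.

Write $T_l=T_{i,l}(F)$ and $T_{-1}=[N]$. By Bessel's inequality, the coefficients $P(g\bar\phi_j)$ have $\ell^2$-norm at most $\|g\|$. Outside $T_l$ their moduli are thus at most $2^{l/2}m^{-1/2}\|g\|$. Splitting $[N]$ into $T_{3i}$ and the sets $T_{l-1}\setminus T_l$, we may take
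$$\varrho_i=\|\mathbf w_{T_{3i}}\|_2+\sum_{l=0}^{3i}2^{l/2}m^{-1/2}\|\mathbf h_{T_{l-1}}\|_1 .$$
By (15), the sum is $\lesssim\Lambda^{-1/2}(i+1+2^{3i/2-I})$. Also
$$\|\mathbf w_{T_{3i}}\|_2^2\le\|\mathbf w\|_\infty\|\mathbf h_{T_{3i}}\|_1\le\frac{2^{-3i/2}+2^{-I}}{\theta_i}\le2^{-i/4}+2^{(i-I)/2}.$$
Hence $\sum_i\varrho_i^2\lesssim1+2^I/\Lambda\lesssim1$, which proves (16). ∎

Each choice of $(F_1,\dots,F_Q)\in\prod_q\mathcal F_q$ defines a test function as follows. Let $E_q$ be the set of points at which $q$ is the largest index with $|F_q|>2^{q+2}$. Set
$$g=\sum_{q\le Q}2^q\frac{F_q}{|F_q|}1_{E_q}.\tag{17}$$
The next proof combines offset symmetrization [17] with the strongly convex potentials used in online learning [14].

**Lemma 10 (Sampling against test functions).** *Let $c_0=1/150$. It is very likely that, for all $g$ of the form (17) and all $f=f_{\mathbf h}$ with $\|\mathbf h\|_1\le R$,*
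$$P_m|g|^2\le2P|g|^2+C,\tag{18}$$
$$(P-P_m)\operatorname{Re}(f\bar g)\le c_0(P+P_m)(|f|^2+|g|^2)+C .\tag{19}$$

*Proof.* Let $t_q=(a+2)\Lambda+\sum_{q'\ge q}\ln|\mathcal F_{q'}|$. By (13), $\sum_q4^qt_q\lesssim m$.

The set $E_q$ depends only on $F_q,\dots,F_Q$. By Chernoff's bound, it contains more than $2m\nu(E_q)+t_q$ sampling points with probability at most $e^{-t_q}$. A union bound, followed by summation with weights $4^q/m$, proves (18).

For (19), define
$$Z=m\sup_{f,g}\big[(P-P_m)\operatorname{Re}(f\bar g)-c_0(P+P_m)(|f|^2+|g|^2)\big].$$
With new independent uniform signs $\epsilon_k$, let $Z'=\sup_{f,g}\sum_k\ell_k$, where
$$\ell_k=\big[\epsilon_k\operatorname{Re}(f\bar g)-c_0|f|^2-c_0|g|^2\big](\tau_k).$$
For every increasing convex function $\varphi$,
$$\mathbb E\varphi(Z)\le\mathbb E\varphi(2Z').\tag{20}$$
To see this, use Jensen's inequality to replace $P$ by an independent empirical mean. Then exchange the two samples coordinatewise at random, which leaves the quadratic terms unchanged, and split the supremum.

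We now condition on the sampling points and fix $g$. Every admissible $f$ has the form $f^p=2R\sum_\psi p_\psi\psi$, with $p$ a probability vector on $\Psi$. Each $\ell_k$ is concave in $p$. The entropy $\operatorname{Ent}(p)=\sum_\psi p_\psi\ln(4Np_\psi)$ lies in $[0,\Lambda]$, and it is $1$-strongly convex for the $\ell^1$-norm by Pinsker's inequality.

With $\omega=8K^2R^2/c_0$, put
$$U_q=\max_p\Big\{\sum_{k:\ \tau_k\in E_q\cup\dots\cup E_Q}\ell_k(p)-\omega\operatorname{Ent}(p)\Big\},\qquad U_{Q+1}=0 .$$
We pass from $U_{q+1}$ to $U_q$ by adding the indices $k$ with $\tau_k\in E_q$ one at a time. Let $p^*$ be the maximizer just before $k$ is added. It is determined by the signs already used.

Write $z=f^{p^*}(\tau_k)$ and $z'=f^p(\tau_k)-z$, so that $|z'|\le2KR\|p-p^*\|_1$. By strong concavity, the current objective at $p$ lies below its maximum by at least
$$\tfrac\omega2\|p-p^*\|_1^2\ge|z'|^2/c_0 .$$
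We have $|z+z'|^2\ge\frac12|z|^2-|z'|^2$ and $|z'||g|\le c_0|g|^2+|z'|^2/(4c_0)$. Hence adding $k$ raises the maximum by at most
$$\sup_p\big\{\ell_k(p)-|z'|^2/c_0\big\}\le Y_k:=\epsilon_k\operatorname{Re}\big(z\,\overline{g(\tau_k)}\big)-\tfrac{c_0}2|z|^2 .$$
Since $|g(\tau_k)|=2^q$, the expectation of $\exp(c_04^{-q}Y_k)$ over $\epsilon_k$ is at most one. Iterating gives
$$\mathbb E\exp\big(c_04^{-q}(U_q-U_{q+1})\big)\le1 .$$

The difference $U_q-U_{q+1}$ depends on $g$ only through $F_q,\dots,F_Q$. Thus, for each $u\ge0$, with probability at least $1-e^{-u}$,
$$U_q-U_{q+1}\le4^q(t_q+u)/c_0\qquad\text{for all }g\text{ and }q .$$
Indices with $g(\tau_k)=0$ have $\ell_k\le0$. On this event, therefore,
$$Z'\le\omega\Lambda+\max_gU_1\le C_2(m+R^2u).$$
Integrating this tail bound and using (20), we get $\mathbb E\exp\big((Z-2C_2m)/(4C_2R^2)\big)\le2$. Since $R^2\Lambda=m$, Markov's inequality shows that $Z\lesssim m$ is very likely. ∎

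*Proof of Proposition 8.* Apply Lemma 7 to the families in (14) with $t=2\theta_i^2m$, and to those in (15) with $t=2^{1-l}m$. Its hypotheses hold for large $m$, because $2^I\lesssim\ln m$. There are $O(I^2)$ families, so it is very likely that all the conclusions hold, together with Lemma 10 and $\|\mathbf e\|_2\le2$.

We also have $\|\mathbf h\|_1\le\Delta(\mathbf h)+2\lambda$. Hence any $\mathbf h$ becomes delocalized after division by
$$C_3\big(1+\|\mathbf A\mathbf h\|_2+2^I\Delta(\mathbf h)/R\big),$$
where $C_3$ is a large constant. Since $2^I/R\lesssim\sqrt{\mathcal L/m}$, it suffices to prove $\|\mathbf h\|_2\lesssim1$ for delocalized $\mathbf h$ with $\|\mathbf A\mathbf h\|_2\le1$.

Let $f=f_{\mathbf h}$, take $F_q$ from Lemma 9, and define $g$ by (17). Put
$$b(\tau)=\max\big(\{1\}\cup\{2^q:|f(\tau)-F_q(\tau)|>2^{q+1}\}\big).$$
Lemma 9 gives $Pb^2\lesssim1$. We claim that, pointwise,
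$$|f|\le12\max\{|g|,b\},\qquad\operatorname{Re}(f\bar g)\ge2|g|^2-14b^2 .\tag{21}$$

For the first inequality, let $2^q=2\max\{|g|,b\}$. If $q\le Q$, then $|F_q|\le2^{q+2}$ and $|f-F_q|\le2^{q+1}$. If $q>Q$, then $|f|\le KR\le2^q$.

The second inequality follows from the first where $|g|\le b$. Where $|g|=2^q>b$, we have $\operatorname{Re}(f\bar g)\ge2^q(|F_q|-2^{q+1})\ge2|g|^2$.

Finally, $P_m|f|^2\le1$ gives $P_m\operatorname{Re}(f\bar g)\le c_0P_m|g|^2+1/(4c_0)$. Combining this with (18), (19) and (21),
$$2P|g|^2\le c_0\big(P|f|^2+P|g|^2+2P_m|g|^2\big)+C\le149c_0P|g|^2+C' .$$
Thus $P|g|^2\lesssim1$, and (21) gives $\|\mathbf h\|_2=\|f\|\lesssim1$. ∎

### D. Recovery error estimate

We can now state the main result. Let $s_{\min}$ be the smallest singular value of $\sqrt{m/N}\,\mathbf A^*$.

**Theorem 11 (Robust recovery under symmetric noise and arbitrary error).** *There is a constant $C=C(K,\kappa,\alpha,a)$ with the following property. Let $\mathbf A$ be the sampling matrix of a BOS with constant $K$, and assume (6) and*
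$$m\ge C\,s\ln^2(m)\ln(N).$$
*Let $\mathbf e$ be a standard symmetric noise. With probability at least $1-N^{-a}$, the following holds simultaneously for all $\mathbf x\in\mathbb C^N$, $\mathbf n_0\in\mathbb C^m$ and $\zeta,\eta\ge0$. If $\mathbf y=\mathbf A\mathbf x+\zeta\mathbf e+\mathbf n_0$, then every solution of (2) satisfies*
$$\|\hat{\mathbf x}(\eta)-\mathbf x\|_2\lesssim\frac{\sigma_s(\mathbf x)_1}{\sqrt s}+\eta+\zeta+\ln(m)\min\{\zeta,\|\mathbf n_0\|_2\}+\mathcal L^{1/2}\,\frac{(\|\mathbf n_0\|_2+m^{-\gamma}\zeta-\eta)_+}{s_{\min}} .\tag{22}$$
*Here $0/0=0$, and (2) is feasible whenever the right-hand side is finite.*

*Proof.* Work on the event where Propositions 6 and 8 hold and $\|\mathbf e\|_2\le2$. For large $m$, it has probability at least $1-N^{-a}$. By homogeneity, both propositions apply to $\zeta\mathbf e$, with the additive terms $m^{-\gamma}$ and $1$ multiplied by $\zeta$. For $\zeta=0$, the first is trivial and the second follows by continuity.

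Put
$$\eta_0=\|\mathbf n_0\|_2+m^{-\gamma}\zeta,\qquad\eta_1=(\eta-\eta_0)_+,\qquad D=(\eta_0-\eta)_+ .$$
We may assume $D/s_{\min}<\infty$. Proposition 6 gives $\mathbf z$ with $\|\mathbf z\|_1\le\Gamma_{\eta_1}(\zeta\mathbf e)$ and
$$\|\mathbf y-\mathbf A(\mathbf x+\mathbf z)\|_2\le\eta_1+\eta_0=\eta+D .$$
If $D>0$, add to $\mathbf z$ the least $\ell^2$-norm preimage of the fraction $D/(\eta+D)$ of this residual. By Cauchy–Schwarz, this correction has $\ell^1$-norm at most $\sqrt m\,D/s_{\min}$, as in [5], [6]. We obtain a feasible point, so
$$\|\hat{\mathbf x}(\eta)\|_1\le\|\mathbf x\|_1+\Gamma_{\eta_1}(\zeta\mathbf e)+\sqrt m\,D/s_{\min}.$$

Let $\mathbf h=\hat{\mathbf x}(\eta)-\mathbf x$. Splitting along the $s$ largest entries of $\mathbf x$ gives
$$\|\mathbf h\|_1\le\|\hat{\mathbf x}(\eta)\|_1-\|\mathbf x\|_1+2\sqrt s\,\|\mathbf h\|_2+2\sigma_s(\mathbf x)_1 .$$
Moreover, $\eta_2:=\|\mathbf A\mathbf h-\zeta\mathbf e\|_2\le\eta+\|\mathbf n_0\|_2\le\eta_1+2\eta_0$. The properties of $\Gamma$ then give
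$$\Gamma_{\eta_1}(\zeta\mathbf e)-\Gamma_{\eta_2}(\zeta\mathbf e)\le2\lambda\min\{\zeta,\eta_0\}.$$
The excess of $\mathbf h$ relative to $\zeta\mathbf e$ is therefore at most
$$2\sqrt s\,\|\mathbf h\|_2+2\sigma_s(\mathbf x)_1+2\lambda\min\{\zeta,\eta_0\}+\sqrt m\,D/s_{\min}.$$

Insert this into Proposition 8. Since $m\ge Cs\mathcal L$, the term containing $\|\mathbf h\|_2$ can be absorbed on the left. Estimate (22) now follows from
$$\|\mathbf A\mathbf h\|_2\le2\eta+2\zeta+D,\qquad s_{\min}\le K,\qquad\lambda\sqrt{\mathcal L/m}\lesssim\ln m,\qquad m^{-\gamma}\ln m\lesssim1.\qquad∎$$

**Corollary 12 (No logarithmic loss).** *Under the hypotheses of Theorem 11, let $\mathbf n=\zeta\mathbf e$. Then QCBP is feasible and (5) holds for all $\mathbf x$ and $\zeta$ in each of the following senses:*

1. *for all $\eta\ge m^{-\gamma}\zeta$, with probability at least $1-N^{-a}$;*
2. *for all $\eta\ge0$, including BP, with probability at least*
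$$1-N^{-a}-m\,\nu(\chi<\kappa)-\frac{4m^2}{\kappa^2N}.$$

*Proof.* In the first case, the last two terms of (22) vanish. In the second, (7) bounds the probability that $s_{\min}^2<\kappa/2$, and $\mathcal L^{1/2}m^{-\gamma}\lesssim1$ by (6). ∎

The event in the second case also gives (4) for every error vector, by taking $\zeta=0$ in (22).

To compare hypotheses, recall that the distortion parameter of [6] is $\xi=\mathbb E\max_k|\chi(\tau_k)-1|$. The assumptions made there force both $\xi$ and $m/\sqrt N$ to be small. If $\xi\le1/4$ and $p=\nu(\chi<1/2)$, Markov's inequality gives $1-(1-p)^m\le2\xi$, hence $mp\le4\xi\le1$. So (6) holds with $\kappa=1/2$ and $\alpha=1$, provided $N\le\exp(m^{1/100})$.

The result has three limitations.

* The upper bound on $N$ in (6) is not needed in [6]. We have not optimized $\gamma$ or tracked the dependence of the constants on $K$.
* The condition $m\lesssim\sqrt N$ for $\eta=0$ cannot be dropped in general. If $m/\sqrt N\to\infty$, independent sampling of the discrete Fourier transform repeats a row with probability tending to one. BP with white Gaussian noise is then almost surely infeasible.
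* Estimate (5) matches (3), but we do not claim that $\zeta$ is the exact order of the error. For Gaussian matrices and sufficiently sparse signals, that order is $\zeta/\sqrt{\ln(N/m)}$ [21].

### E. Applications

*1) Fourier and Chebyshev systems.* For discrete and nonharmonic Fourier measurements, $\chi\equiv1$.

For the Chebyshev system, $\phi_0=1$ and $\phi_j(\cos t)=\sqrt2\cos(jt)$ for $1\le j<N$. Since $\cos^2u+\cos^2(2u)\ge7/16$,
$$N\chi(\cos t)\ge1+\sum_{1\le j\le(N-1)/2}\big(\cos^2(jt)+\cos^2(2jt)\big)\ge\frac{7N}{32}.$$
Thus $\nu(\chi<1/5)=0$ in all these cases.

For example, suppose that a function $f$ is sampled with independent $\mathcal N(0,\zeta^2)$ errors and that $m\ll\sqrt N$. Treat the truncation error as $\mathbf n_0$. Under the hypotheses of Theorem 11, with high probability BP satisfies
$$\|f-f_{\hat{\mathbf x}(0)}\|\lesssim\zeta+\inf_{\mathbf x}\Big\{\frac{\sigma_s(\mathbf x)_1}{\sqrt s}+\mathcal L^{1/2}\|f-f_{\mathbf x}\|_\infty\Big\}.$$

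*2) The Walsh system.* Let $N=2^d$ and $\phi_j(\tau)=(-1)^{j\cdot\tau}$ for $j,\tau\in\mathbb F_2^d$, with $\nu$ uniform. Again $\chi\equiv1$, so Corollary 12 applies. For worst-case noise, however, its conclusion is false.

**Proposition 13 (Amplification of worst-case noise).** *Consider the Walsh system under (6), with $\mathbf x=0$ and $\mathbf n=(1,0,\dots,0)$. With probability tending to one as $m\to\infty$, for every $0\le\eta<1$ some solution of (2) satisfies*
$$\|\hat{\mathbf x}(\eta)-\mathbf x\|_2\gtrsim\sqrt{\ln(m)\ln(N)}\,\big(\|\mathbf n\|_2-\eta\big).$$

*Proof.* We use the following result of Błasiok et al. [3, Theorem 3.1 and its proof], in which $c_*>0$ is a universal constant. Suppose that $\min\{k,d-k\}\ge12\log_2d$. Select each point of $\mathbb F_2^d$ independently with probability $p\le c_*2^kk(d-k)/N$. Then, with probability $1-o(1)$, there is a $k$-dimensional subspace $U$ such that $U^\perp$ contains no selected point.

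Let $k$ be the least positive integer with $c_*2^kk(d-k)\ge2m$. For large $m$, (6) implies $\frac12\log_2m\le k\le\log_2m$ and $d-k\ge\alpha d/2$. Hence the condition on $k$ holds. By minimality, $m2^{-k}\gtrsim\ln(m)\ln(N)$.

The points $\tau_l+\tau_1$, $2\le l\le m$, are independent and uniform. Extend them to an infinite independent uniform sequence, and select its first $M$ terms, where $M$ is an independent Poisson variable with mean $2m$. Each point of $\mathbb F_2^d$ is then selected independently with probability at most $2m/N$. Also, $M\ge m$ with probability $1-o(1)$.

So, with probability $1-o(1)$, some $k$-dimensional subspace $U$ satisfies $\tau_l+\tau_1\notin U^\perp$ for all $2\le l\le m$. Define
$$z_j=\sqrt m\,2^{-k}\phi_j(\tau_1)1_U(j).$$
Then $\mathbf A\mathbf z=\mathbf n$, $\|\mathbf z\|_1=\sqrt m$ and $\|\mathbf z\|_2^2=m2^{-k}$. Every feasible $\mathbf z'$ satisfies
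$$\|\mathbf z'\|_1\ge\sqrt m\,|(\mathbf A\mathbf z')_1|\ge\sqrt m\,(1-\eta).$$
Hence $(1-\eta)\mathbf z$ solves (2). ∎

The factor $\mathcal L^{1/2}$ on the arbitrary error in (22) is therefore optimal for general systems up to $\sqrt{\ln m}$. For Bernoulli matrices, the error of BP is controlled by $\max\{\|\mathbf n\|_2,\sqrt{\ln(eN/m)}\,\|\mathbf n\|_\infty\}$ [9]. Proposition 13 shows that even this weaker estimate fails for the Walsh system.

## References

[1] B. Adcock, A. Bao and S. Brugiapaglia, "Correcting for unknown errors in sparse high-dimensional function approximation," *Numer. Math.*, vol. 142, 2019.

[2] D. Barzilai and O. Shamir, "Benign overfitting for general norms and distributions," arXiv:2609.33675, 2026.

[3] J. Błasiok, P. Lopatto, K. Luh, J. Marcinek and S. Rao, "An improved lower bound for sparse reconstruction from subsampled Walsh matrices," *Discrete Analysis*, 2023:3. Numbering as in arXiv:1903.12135.

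[4] J. Bourgain, "An improved estimate in the restricted isometry problem," in *Geometric Aspects of Functional Analysis*, Springer, 2014.

[5] S. Brugiapaglia and B. Adcock, "Robustness to unknown error in sparse regularization," *IEEE Trans. Inf. Theory*, vol. 64, 2018.

[6] S. Brugiapaglia, B. Adcock and R. K. Archibald, "Recovery guarantees for compressed sensing with unknown errors," arXiv:1702.04424, 2017.

[7] S. Brugiapaglia, S. Dirksen, H. C. Jung and H. Rauhut, "Sparse recovery in bounded Riesz systems with applications to numerical methods for PDEs," *Appl. Comput. Harmon. Anal.*, vol. 53, 2021.

[8] G. Chinot, M. Löffler and S. van de Geer, "On the robustness of minimum norm interpolators and regularized empirical risk minimizers," *Ann. Statist.*, vol. 50, 2022.

[9] R. DeVore, G. Petrova and P. Wojtaszczyk, "Instance-optimality in probability with an $\ell_1$-minimization decoder," *Appl. Comput. Harmon. Anal.*, vol. 27, 2009.

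[10] R. Eldan, "Thin shell implies spectral gap up to polylog via a stochastic localization scheme," *Geom. Funct. Anal.*, vol. 23, 2013.

[11] S. Foucart, "Stability and robustness of $\ell_1$-minimizations with Weibull matrices and redundant dictionaries," *Linear Algebra Appl.*, vol. 441, 2014.

[12] S. Foucart and H. Rauhut, *A Mathematical Introduction to Compressive Sensing*. Birkhäuser, 2013.

[13] I. Haviv and O. Regev, "The restricted isometry property of subsampled Fourier matrices," in *Geometric Aspects of Functional Analysis*, Springer, 2017.

[14] S. Kakade, K. Sridharan and A. Tewari, "On the complexity of linear prediction: Risk bounds, margin bounds, and regularization," in *Proc. NIPS*, 2008.

[15] F. Krahmer, C. Kümmerle and H. Rauhut, "A quotient property for matrices with heavy-tailed entries and its application to noise-blind compressed sensing," arXiv:1806.04261, 2018.

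[16] G. Kur and R. Pathak, "Minimum norm interpolation via the local theory of Banach spaces: The role of Gaussianity," arXiv:2607.07694, 2026.

[17] T. Liang, A. Rakhlin and K. Sridharan, "Learning with square loss: Localization through offset Rademacher complexity," in *Proc. COLT*, 2015.

[18] H. B. Petersen and P. Jung, "Robust instance-optimal recovery of sparse signals at unknown noise levels," arXiv:2008.08385, 2020.

[19] G. Pisier, "Remarques sur un résultat non publié de B. Maurey," *Séminaire d'Analyse Fonctionnelle*, École Polytechnique, 1980–81.

[20] R. Vershynin, *High-Dimensional Probability*, 1st ed. Cambridge University Press, 2018.

[21] G. Wang, K. Donhauser and F. Yang, "Tight bounds for minimum $\ell_1$-norm interpolation of noisy data," in *Proc. AISTATS*, 2022.

[22] P. Wojtaszczyk, "Stability and instance optimality for Gaussian measurements in compressed sensing," *Found. Comput. Math.*, vol. 10, 2010.
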